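# POINTWISE CONSISTENCY AND INCONSISTENCY OF CURVE FITTING THROUGH BAYESIAN DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A common way to fit a curve is to model predictor and outcome jointly with a Dirichlet process mixture of Gaussians, and then condition on the predictor. We ask whether the resulting estimates converge at each point. We consider one predictor, one outcome, a normal-inverse-Wishart baseline measure, fixed hyperparameters, and a compactly supported true density whose square root is $\beta$-Hölder. If $\beta>1$, the estimates of the joint density, the conditional density and the curve converge locally uniformly where the density is positive. For every $\beta<1$, both density estimates can diverge to infinity at a fixed point along a subsequence, so their threshold is exactly one. For every $\beta<1/4$, the fitted curve can be inconsistent at a point even though the true curve is identically zero. In that range the joint density estimate can also fail under the usual hyperpriors.

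*Key words and phrases.* Nonparametric regression; Pointwise consistency; Dirichlet process mixture; Location-scale mixture; Nested Dirichlet process.

## 1. INTRODUCTION

In many applications a fitted curve is used one point at a time, to report the temperature at a given depth or the response at a given dose. Müller et al. (1996) obtain such curves from a Dirichlet process mixture of Gaussians for the joint distribution of predictor and outcome. Rodríguez, Dunson and Gelfand (henceforth RDG) extend the method to collections of curves. To justify it, they assert that weak consistency of the posterior implies pointwise convergence of the joint density, conditional density and regression estimates (their Propositions 1 and 2 and Corollary 1). However, evaluation at a point is not weakly continuous when the component variances can shrink, so their argument does not settle the question.

The related literature can be divided in two groups. The first concerns integrated distances. It includes Ghosal et al. (1999), Shen et al. (2013) and, for multivariate location-scale mixtures, Canale and De Blasi (2017). These results give no information at any particular point. The second concerns stronger losses. Giné and Nickl (2011) and Castillo (2014) give general techniques for supremum-norm rates, Scricciolo (2014) treats univariate location mixtures with a common scale, and Hannah et al. (2011) study pointwise unbiasedness for mixtures of generalized linear models. We know of no published result that determines when the conjugate location-scale mixture is pointwise consistent.

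In this paper we study that question for one predictor and one outcome. Let the true density have compact support and a $\beta$-Hölder square root. With fixed hyperparameters we prove the following.

1. If $\beta>1$, all three estimates converge almost surely, locally uniformly where the density is positive (Theorem 1). The same holds under the nested Dirichlet process for a fixed number of equally sampled curves (Corollary 1).
2. For every $\beta<1$, the joint and conditional density estimates can be almost surely unbounded at a fixed point (Theorem 2).
3. For every $\beta<1/4$, the fitted curve can exceed one infinitely often at a fixed point, although the true curve is zero and the design density is infinitely differentiable (Theorem 3).

Under the hyperpriors used by RDG, we show that the joint density estimate can fail on a dense subset of a rectangle for every $\beta<1/4$ (Theorem 4). In all these examples the posterior is weakly consistent, so the three assertions of RDG are false as stated. Ordinary kernel estimators are consistent at the same densities.

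The cause is geometric. Faint ridges in the true density are fitted by long, thin Gaussian components. Where many ridges would cross, the components add up to a large peak, even if the true density has none. Cutting the components at the crossing loses more prior mass than it gains in likelihood, so the posterior keeps the peak.

Section 2 introduces the model. Section 3 reduces the study of the estimates to a deterministic variational problem. Sections 4 and 5 contain the positive and negative results, and Section 6 is a discussion.

## 2. SINGLE-CURVE NONPARAMETRIC REGRESSION

**2.1. The model.** Let $z_i=(x_i,y_i)$, $i\le n$, be independent draws from a bounded density $p$ supported in a square $S\subset\mathbb R^2$. Write $\phi_\theta$ for the Gaussian density with parameter $\theta=(\mu,\Sigma)$. The model is

$$z_i\mid G\sim g_G=\int\phi_\theta\,G(d\theta),\qquad G\sim \mathrm{DP}(\alpha H_0).\tag{1}$$

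The baseline measure $H_0$ is normal-inverse-Wishart, with density proportional to $|\Sigma|^{-(\nu+4)/2}e^{-\chi(\theta)}$, where $\nu>1$ and

$$\chi(\theta)=\tfrac12\operatorname{tr}(\Psi\Sigma^{-1})+\tfrac\kappa2(\mu-\theta_0)'\Sigma^{-1}(\mu-\theta_0).$$

The hyperparameters are arbitrary but fixed, except in Section 5.4. The estimates are $g^n(z)=\mathbb E\{g_G(z)\mid z_1,\dots,z_n\}$, its conditional density $g^n(y|x)$, and the curve $f^n(x)=\int y\,g^n(y|x)\,dy$. The true curve is $f^0(x)=\int y\,p(y|x)\,dy$, and $p(x)$ is the design density.

We call $\chi(\theta)$ the *cost* of a component. Its *width* is the square root of the smallest eigenvalue of $\Sigma$. Then $\chi(\theta)\gtrsim\text{width}^{-2}\gtrsim\|\phi_\theta\|_\infty$, and $\chi(\theta)\lesssim\text{width}^{-2}$ when $\mu$ is bounded. Under $H_0$ the cost is $\mathrm{Gamma}(\nu+1,1)$.

**2.2. Notation.** Put $L=\lceil\log n\rceil$ and $\omega=n^{-4}$. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$. The constants $c,C>0$ may change between lines. For nonnegative functions let

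$$d^2(g,g')=\int(\sqrt g-\sqrt{g'})^2,\qquad \ell_g=\log\frac{g+\omega}{p+\omega},\qquad D(g)=-\int p\,\ell_g .$$

We have $-\log t\ge2(1-\sqrt t)$, and $|\log t|\lesssim L|\sqrt t-1|$ for $t\ge n^{-5}$. Hence, when $\int g\le1$,

$$d^2(p,g)\le D(g)+Cn^{-2},\qquad \int p\,\ell_g^2\lesssim L^2d^2(p,g).\tag{2}$$

Changing $g$ by at most $\eta$ on $S$ changes $\ell_g$ there by at most $\eta/\omega$.

Let $\mathcal G$ be the set of finite Gaussian mixtures of total weight at most one, each with a given list of components. Put $\Phi(t)=t-1-\log t$. Suppose $g^\circ\ge0$ vanishes where $p$ does and $\int g^\circ\ge1$. Suppose also that a finite positive combination $g$ of Gaussians is within $O(n^{-7})$ of $g^\circ$, uniformly on $S$ and in $L^1$. Then $\check g=g/\max(1,\int g)$ lies in $\mathcal G$, and

$$D(\check g)\le\int p\log\frac p{g^\circ}+\log\int g^\circ+O(n^{-3})\le\int p\,\Phi(g^\circ/p)+O(n^{-3}).\tag{3}$$

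## 3. A VARIATIONAL DESCRIPTION OF THE ESTIMATES

Fix $\epsilon_0>0$. Given $n^{\epsilon_0}\le B\le n$, set $J=\lceil B^{1/2}L^5\rceil$ and $\Delta=B^{3/4}L^9$. For $g\in\mathcal G$, let $\chi_J(g)$ be the sum of its $J$ largest costs, and define

$$E(g)=nD(g)+\chi_J(g),\qquad E^*=\inf_{\mathcal G}E .$$

Call $g$ a *near-minimizer* if $E(g)\le E^*+\Delta$. If $E^*\le B$ and $n$ is large, near-minimizers satisfy

$$\chi_J(g)\le2B,\qquad D(g)\le 2B/n,\qquad d^2(p,g)\le2B/n.\tag{4}$$

The functional $E$ is related to the index of resolvability of Barron and Cover (1991). Canale and De Blasi (2017) noted the effect of the cost on their rate bounds. What we need here is that the tolerance $\Delta$ is much smaller than $B$.

**Proposition 1.** *Suppose $E^*\le B$ and $n\ge n_0$, where $n_0$ depends only on the prior, $S$, $\epsilon_0$ and a bound on $p$. With probability at least $1-n^{-2}$, the estimate $g^n$ is uniformly within $n^{-2}$ of an average of near-minimizers.*

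*Proof.* Put $h=B^{-1/4}$ and $\mathcal G'=\{g\in\mathcal G:\chi_J(g)\le4B\}$. Any $g\in\mathcal G'$ is $O(n)$ and has $O(B^{1/2})$ components narrower than $h$. Discard the components with $\|\Sigma\|>n^{20}$, and apply Lemma A.1 to the remaining ones of width at least $h$. This gives a mixture $g^\flat$ of fewer than $J$ of the components of $g$, within $O(n^{-9})$ of $g$ on $S$. Its means, covariances and precisions are bounded by powers of $n$.

Thus $\mathcal G'$ has a uniform $n^{-6}$-net on $S$ of log-cardinality $O(JL)$. Bernstein's inequality and (2) give, with probability at least $1-n^{-3}$,

$$\Big|\sum_i\ell_g(z_i)+nD(g)\Big|\le h\,nD(g)+CJL^3/h\qquad\text{for all }g\in\mathcal G'.\tag{5}$$

Both $hB$ and $JL^3/h$ are $o(\Delta)$.

We use the stick-breaking representation (Sethuraman, 1994). Take $g$ with $E(g)\le E^*+1$, and complete $(1-n^{-3})g^\flat$ to a density with a standard normal component. Require the first sticks and atoms of $G$ to be within $n^{-C}$ of those of this mixture. This event has prior probability at least $\exp\{-\chi_J(g)-O(JL)\}$, and on it

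$$g_G\ge(1-n^{-3})(g+\omega)\quad\text{on }S.\tag{6}$$

By (5), writing $\Pi$ for the prior,

$$\int\prod_i\frac{g_G(z_i)}{p(z_i)+\omega}\,\Pi(dG)\ge e^{-E^*-o(\Delta)}.\tag{7}$$

Next write $g_G=\tilde g+Rg'$, where $\tilde g$ consists of the first $n^2$ terms and $g'$ is distributed as $g_G$. We have $\Pi(R>e^{-n})\le(\alpha n)^{n^2}/(n^2)!$. Jensen's inequality gives $\Pi(\|g'\|_\infty>t)\lesssim e^{-ct}$. So $g_G-\tilde g\le\omega$ outside an event of prior probability $e^{-n^2}$. A union bound over sets of $J$ atoms, and Chernoff's bound with exponent $1-1/n$, give

$$\Pi\{\chi_J(\tilde g)\ge u\}\le e^{-u+O(JL)},\qquad 0\le u\le4n.$$

The integrand in (7) has expectation at most one. By Markov's inequality, except with probability $e^{-B}$, the posterior probability that $g_G-\tilde g>\omega$ somewhere or that $\tilde g\notin\mathcal G'$ is at most $e^{-B}$.

On the remaining set, consider the event that $u\le\chi_J(\tilde g)<u+1$ and $E(\tilde g)>E^*+\Delta$. By (5), its contribution to the integral in (7) is at most

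$$\exp\{-u-(1-h)(E^*+\Delta-u-1)+o(\Delta)\}\le e^{-E^*-\Delta+o(\Delta)}.$$

Sum over integers $u\le4B$. With posterior probability at least $1-e^{-\Delta/2}$, the density $g_G$ is within $\omega$ of a near-minimizer. The exceptional event contributes at most $n^3e^{-\Delta/2}$ to $g^n$, plus the posterior mean of $\|g_G\|_\infty1\{\|g_G\|_\infty>n^3\}$. The latter is negligible by the same Markov argument. $\square$

## 4. CONSISTENCY FOR SMOOTH DENSITIES

**4.1. A single curve.** We compare a near-minimizer $g$ with $g_t=g*\mathrm N(0,tI)$, whose components are cheaper. Assume that $\rho=\sqrt p$ belongs to the Sobolev space $H^s(\mathbb R^2)$ with $1<s<2$. Then $p$ is Hölder continuous. The first bound below is the classical one of Donsker and Varadhan (1975). The second improves it near $p$.

**Lemma 1.** *Let $g\in\mathcal G$ or $g=p$. Put $q=g_t+\omega$, $w_t=\rho\nabla\log q-2\nabla\rho$ and $\varepsilon^2=D(g_t)+1/n$. Then $\frac d{dt}D(g_t)\le\frac12\|\nabla\rho\|_2^2$. If $\varepsilon\le1$, then also*

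$$\frac d{dt}D(g_t)\le-\tfrac14\|w_t\|_2^2+CL\varepsilon^{(s-1)/3}.$$

*Proof.* The heat equation and integration by parts give

$$2\frac d{dt}D(g_t)=-\int\rho^2\frac{\nabla^2q}q=-\|w_t\|_2^2-2\langle w_t,\nabla\rho\rangle ,$$

which proves the first bound.

Let $r=\varepsilon^{1/3}$ and $b=\nabla\rho*\mathrm N(0,r^2I)$. Then $\|b-\nabla\rho\|_2\lesssim r^{s-1}$ and $\|b\|_\infty+\|\operatorname{div}b\|_2\lesssim1/r$. By interpolation between $L^2$ and $H^1$,

$$\int_{\rho<2r}|\nabla\rho|^2=\langle\nabla(\rho\wedge2r),\nabla\rho\rangle\le\|\rho\wedge2r\|_{H^{2-s}}\|\rho\|_{H^s}\lesssim r^{s-1}.$$

Let $\zeta$ be zero below $r$, one above $2r$, and linear in between. Then $\|\nabla\rho-\zeta(\rho)b\|_2^2\lesssim r^{s-1}$.

Where $\rho>0$ we have $w_t=\rho\nabla\log(q/p)$. As in (2), $\|\rho\log(q/p)\|_2\lesssim L\varepsilon$. Hence

$$|\langle w_t,\zeta(\rho)b\rangle|=\Big|\int\log(q/p)\operatorname{div}\{\rho\,\zeta(\rho)b\}\Big|\lesssim L\varepsilon r^{-2}.$$

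So $|\langle w_t,\nabla\rho\rangle|\lesssim r^{(s-1)/2}\|w_t\|_2+L\varepsilon^{1/3}$, and the second bound follows. $\square$

**Theorem 1.** *Consider model (1) with fixed hyperparameters. Let $p$ have compact support and $\sqrt p\in H^s(\mathbb R^2)$ for some $s>1$, as holds if $\sqrt p\in C^\beta(\mathbb R^2)$ with $\beta>1$. There is $c>0$ such that, almost surely, for all compact $K\subset\{z:p(z)>0\}$ and $K'\subset\{x:p(x)>0\}$,*

$$\sup_K|g^n-p|+\sup_K|g^n(y|x)-p(y|x)|+\sup_{K'}|f^n-f^0|=O(n^{-c}).$$

*Proof.* We may take $s<2$. Apply the two bounds of Lemma 1 in turn with $g=p$. They give $D(p_t)\lesssim Lt^{1+(s-1)/6}$ for small $t\ge1/n$. By Lemma A.1, $p_t$ can be replaced by a finite mixture of total cost $O(L^4t^{-2})$. Balancing the two terms shows that $E^*\le B=n^{2/3-c}$.

Let $g$ be a near-minimizer. For $t\le n^{-1/3}$, the first bound of Lemma 1 gives $D(g_t)\lesssim n^{-1/3}$. So for some $\gamma\in(0,1/6)$ and all such $t$,

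$$\Delta\le n^{1/2-3\gamma},\qquad \frac d{dt}D(g_t)\le-\tfrac14\|w_t\|_2^2+n^{-3\gamma}.\tag{8}$$

First, we show that no component is narrow. Suppose one has squared width at most $t=n^{-1/2+\gamma}$. Passing to $g_t$ lowers its cost by at least $c/t$ and raises no cost.

If this component is among the $J$ costliest of $g_t$, then $\chi_J(g)-\chi_J(g_t)\ge c/t$. Otherwise, exchange it for the one among those $J$ that is cheapest in $g$. This gives $\chi_J(g)-\chi_J(g_t)\ge c/t-2B/J$. In both cases (8) yields

$$E(g)-E(g_t)\ge cn^{1/2-\gamma}-2B/J-n^{1/2-2\gamma}>\Delta,$$

a contradiction. So all widths exceed $n^{-1/4+\gamma/2}$.

Next, integrate (8) over $0<t\le n^{-1/2}$ and use $D(g_t)\ge D(g)-\Delta/n$. For some such $t$ we get $\|w_t\|_2^2\le8n^{-3\gamma}$. On a neighborhood of $K$, the function $u=\log\{(g_t+\omega)/p\}$ therefore satisfies $\|u\|_2+\|\nabla u\|_2\lesssim n^{-c}$.

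By Poincaré's inequality in the plane, the averages of $u$ over concentric discs of radii $r$ and $r/2$ differ by $O(\|\nabla u\|_2)$. After $O(L)$ halvings, $u$ oscillates by at most $1/n$ on the disc, because $\log(g_t+\omega)$ is $n^C$-Lipschitz and $\log p$ is Hölder. Thus $\sup_K|u|\lesssim Ln^{-c}$.

A component is negligible beyond Mahalanobis distance $L$ from its mean. Within that distance, the bound on the widths shows that smoothing changes it by a factor $1+O(L^2n^{-\gamma})$. Hence $\sup_K|g-p|\lesssim n^{-c}$.

Finally, fix any $x$. By (4), some $x'$ within $n^{-1/4}$ of $x$ has $\int(\sqrt g-\sqrt p)^2(x',y)\,dy\lesssim n^{-1/12}$. Moving from $x'$ to $x$ changes each component by a factor $1+O(Ln^{-\gamma/2})$, apart from a term with negligible integral in $y$. Since $p$ is Hölder,

$$\sup_x\int|g-p|(x,y)\,dy\lesssim n^{-c}.$$

Now use Proposition 1 and the Borel–Cantelli lemma on $|y|\le n^{c/2}$, and Lemma A.3(a) elsewhere. With a smaller $c$, both $\sup_K|g^n-p|$ and $\sup_x\int(1+|y|)|g^n-p|\,dy$ are almost surely $O(n^{-c})$. The result follows by taking ratios. $\square$

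**4.2. Multiple curves.** The nested Dirichlet process (Rodríguez et al., 2008) partitions the groups at random and gives each block an independent copy of model (1). Consistency of the curves does not require recovering the partition.

**Corollary 1.** *Consider a fixed number of groups, each with $n$ observations from a density as in Theorem 1. Under the nested Dirichlet process mixture with fixed hyperparameters, the conclusion of Theorem 1 holds for every group.*

*Proof.* Given a partition whose blocks contain only equal densities, Theorem 1 applies to each pooled sample.

Suppose instead that a partition joins two different densities. Choose a set to which they give different probabilities. Its two empirical frequencies stay apart with probability $1-e^{-cn}$ under the truth, and with probability at most $e^{-cn}$ under any common density. By Markov's inequality, the marginal likelihood ratio of this partition against the truth is eventually at most $e^{-cn}$.

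By (7), the partition into singletons has ratio at least $e^{-o(n)}$. So the wrong partition has exponentially small posterior probability. Its predictive densities are $O(n)$ and satisfy Lemma A.3(a), so it contributes negligibly. $\square$

## 5. INCONSISTENCY FOR HÖLDER DENSITIES

**5.1. Building the true density.** Let $\psi(t)\propto\exp\{-1/(1-t^2)\}$ be a density on $(-1,1)$, and set

$$p_0(x,y)=\psi(x)\{\psi(2y-19)+\psi(2y+19)\}.$$

Its support is $U\cup(-U)$, where $U=[-1,1]\times[9,10]$. Take $S=[-10,10]^2$. Let $\mathcal P$ be the class of densities $p_0\xi$, with $\xi$ infinitely differentiable on this support and $1/2<\xi<2$. We measure distances in $\mathcal P$ by the $C^\beta$ norm of the difference of the factors $\xi$.

Each proof below starts from $p\in\mathcal P$. It produces $p'\in\mathcal P$ arbitrarily close to $p$, and $n$ arbitrarily large, such that a specified failure has probability arbitrarily close to one under $p'$. In that step, $D$ and $E$ are computed with $p'$ as the truth.

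The classical gliding hump argument then gives a single density. Choose $(p_k,n_k)$ successively so that the $k$th failure has probability above $1-2^{-k}$ under $p_k$. Make the later changes so small that $p_k$ converges in our distance to a limit $p$ with $n_k\|p-p_k\|_1\le2^{-k}$. Then $\sqrt p\in C^\beta(\mathbb R^2)$. By the Borel–Cantelli lemma, all but finitely many of the failures occur almost surely under $p$.

*Remark 1.* The limit is continuous with compact support. Approximating it uniformly by a finite mixture and adding a small standard normal component shows that $\Pi\{g_G\ge(1-\epsilon)p\}>0$ for every $\epsilon>0$ and all hyperparameters. So $p$ is in the Kullback–Leibler support of the prior, with or without hyperpriors, and the posterior is weakly consistent (Schwartz, 1965).

**5.2. Joint and conditional densities.** We use many thin ridges through one point, a configuration known as a bush in work on the Kakeya problem (Bourgain, 1991). The true density follows the ridges except near their crossing.

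**Theorem 2.** *Consider model (1) with fixed hyperparameters, and let $0<\beta<1$. There are a compactly supported density $p$ with $\sqrt p\in C^\beta(\mathbb R^2)$, a point $z_0=(x_0,y_0)$ with $p(z_0)>0$, and a deterministic sequence $n_k$ such that, almost surely, $g^{n_k}(z_0)\to\infty$ and $g^{n_k}(y_0|x_0)\to\infty$.*

*Proof.* Let $z_0=(0,9.5)$ and $p\in\mathcal P$. Choose $\delta>0$ with $\beta<1-4\delta$. Define $\sigma$, $M$, $a$ and $r$ by

$$n=\sigma^{-5+6\delta},\qquad M=\lfloor\sigma^{-1+3\delta}\rfloor,\qquad a=\sigma^{1-4\delta},\qquad r=\sigma^{2\delta}.$$

*Step 1: the perturbation.* For $1\le j\le M$, let $(t,u)$ be coordinates centered at $z_0$, along and across the direction $\pi j/M$. Put

$$N_j=a\exp\{-L^2t^2/2-u^2/(2\sigma^2)\},\qquad N=\sum_jN_j .$$

The ridge $N_j$ is negligible outside its strip $|u|\le\sigma L$. The strips are disjoint where $|z-z_0|\ge r$, since $r/M\asymp\sigma^{1-\delta}$.

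Let $\zeta$ be a smooth cutoff equal to one on the annulus $2r\le|z-z_0|\le1/8$, and to zero where $|z-z_0|\le r$ or $|z-z_0|\ge1/4$, with $|\nabla\zeta|\lesssim1/r$. Set $p'=(p+\zeta N)/Z$, where $Z\to1$ is the normalizing constant. Then $\|\zeta N\|_{C^\beta}\lesssim a\sigma^{-\beta}\to0$.

Let $g_p$ approximate $p$ as in Lemma A.2, with a small exponent, and put $g^*=(g_p+N)/Z$. Its total cost is $O(M\sigma^{-2})$. Ridges at angle $\vartheta$ satisfy $\int N_jN_{j'}\lesssim a^2\sigma^2/|\sin\vartheta|$, so

$$\int_{|z-z_0|\le2r}N^2\lesssim a^2(M\sigma r+M^2\sigma^2L)\lesssim\sigma^{2-3\delta}\asymp M\sigma^{-2}/n .$$

By (3), $E^*\le B=CM\sigma^{-2}$. Let $g$ be any near-minimizer. We show that $g(z_0)\ge\sigma^{-\delta/2}$.

*Step 2: counting components.* Since $J/M\to\infty$, (4) shows that for each fixed $A>0$ at most $C_1A^2M$ components have width at most $A\sigma$. Define $A_0$ by $C_1A_0^2=1/4$. For a small fixed $\epsilon>0$, put $A=e^{2/\epsilon}$ and $k=\lceil4C_1A^2\rceil$.

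Call a component *thin* if its width is at most $A\sigma$. Assign each thin component to the ridge whose direction is closest to its major axis. At least $M/2$ ridges receive at most $k$ components, none narrower than $A_0\sigma$. Call these ridges *regular*.

Let $E_j$ consist of the points of strip $j$, within the annulus, that either have $|g-g^*|>a\sigma^{\delta/2}$ or lie within $A\sigma L$ of the major axis of a thin component not assigned to $j$. By (4), the points of the first kind have total area $O(\sigma^{2-3\delta}a^{-2}\sigma^{-\delta})$. Two strips at angle $\vartheta$ meet in area $O(\sigma^2L^2/|\sin\vartheta|)$, so those of the second kind have total area $O(M^2\sigma^2L^3)$. Therefore

$$\sum_j|E_j|\lesssim M\sigma^{1+\delta}.\tag{9}$$

Let $m=2\lceil\epsilon L/2\rceil$. To a position $(t,u)$ attach the test points $(t,u+l\sigma/\sqrt m)$, for integers $|l|\le m/2$. Consider the $k+1$ rectangles

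$$\epsilon^i/L\le t\le2\epsilon^i/L,\quad|u|\le\sigma/L,\qquad i=1,\dots,k+1.$$

If every position in one rectangle has a test point in $E_j$, then $|E_j|\gtrsim\sigma/L^3$. By (9), this happens for $o(M)$ ridges. So at least $M/3$ regular ridges have, in each rectangle, a position whose test points all avoid $E_j$. Fix one of these ridges.

*Step 3: finding a component at each position.* Let $T$ denote the $m$th central difference over the test points. With $X$ standard normal,

$$|TN_j|=ae^{-L^2t^2/2}\,\Big|\mathbb E\Big[\Big(2\sin\frac X{2\sqrt m}\Big)^m\cos\frac{Xu}\sigma\Big]\Big|\ge ae^{-4m}.$$

Indeed, the cosine exceeds $1/2$ when $|X|\le L$, and $|X|>L$ contributes negligibly. The other factor is nonnegative. It exceeds one on $[2\sqrt m,2\sqrt m+1]$, which has probability at least $e^{-3m}$.

A Gaussian density of width at least $A\sigma$ has $m$th directional derivatives bounded by $(A\sigma)^{-m-2}m^{m/2}$. So $g_p$ and the non-thin part of $g$ have differences $O(\sigma^{-2}A^{-m})=O(1/n)$. The other ridges and the other thin components are negligible at the test points. Also $|T(g-g^*)|\le2^ma\sigma^{\delta/2}=o(ae^{-4m})$ if $\epsilon<\delta/50$.

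The components assigned to $j$ must therefore have total difference at least $ae^{-4m}/2$ in absolute value. So one of them, multiplied by its weight, is $\gtrsim an^{-5\epsilon}$ at a test point.

*Step 4: extrapolating to $z_0$.* There are $k+1$ rectangles and at most $k$ components. Hence one component serves two positions, with coordinates $t$ and $t'\le2\epsilon t$. Use its Mahalanobis distance; the constants in the $O(\cdot)$ terms below do not depend on $\epsilon$.

The weighted component is at most $n$ everywhere, and at least $1/n$ at the two test points. So both points are within $2\sqrt L$ of its mean. Projecting them onto the axis $u=0$ moves them by at most $\sqrt m/A_0=O(\sqrt{\epsilon L})$. The two projections are then $O(\sqrt L)$ apart. Since $t'\le2\epsilon t$, the inner one is within $O(\epsilon\sqrt L)$ of $z_0$.

Thus the logarithm of the component drops by only $O(\sqrt\epsilon L)$ between the inner test point and $z_0$. Different ridges have different assigned components, so

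$$g(z_0)\gtrsim Ma\,n^{-O(\sqrt\epsilon)}\asymp\sigma^{-\delta}n^{-O(\sqrt\epsilon)}.$$

For small $\epsilon$ and large $n$, this exceeds $\sigma^{-\delta/2}$.

*Step 5: the marginal.* All widths are at least $h=cB^{-1/2}$. By (4),

$$\int g(0,y)\,dy\lesssim h^{-1}\int_{|x|\le h}g\lesssim1+B^{3/2}/n\lesssim1 .$$

By Proposition 1 and Lemma A.3(a), both $g^n(z_0)$ and $g^n(y_0|x_0)$ are $\gtrsim\sigma^{-\delta/2}$ with probability tending to one. Section 5.1 completes the proof. $\square$

**5.3. Regression curves.** A single narrow peak has little effect on an integral over $y$. To move the curve, we arrange crossings along entire vertical lines. The posterior keeps the peaks and adds mass to fill the troughs between them. The added mass shifts the conditional mean.

Let $p\in\mathcal P$, and choose $\delta>0$ with $\beta<(1-\delta)/4$. Let $Q$ be a large integer, with $n$ a fixed power of $Q$ specified later. Put $M=\lfloor Q^{1-\delta}\rfloor$ and $(u,v)=(Qx,Q^2y)$. With the Fejér weights $a_j=(Q-|j|)_+/Q^2$, define

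$$r(u)=\sum_ja_j\cos2\pi ju=\Big(\frac{\sin\pi Qu}{Q\sin\pi u}\Big)^2,\qquad P(u,v)=1+r(u)\cos2\pi v .$$

Write $\langle\cdot\rangle$ for the average over $(u,v)\in[0,1]^2$. Then $0\le r\le1$, $\langle r\rangle=1/Q$ and $\langle r^2\rangle\sim2/(3Q)$.

Draw $M$ integer slopes independently from $(a_j)$. Let $\pi_j$ be their empirical frequencies and $I$ the set of values drawn. Put

$$W=\sum_j(\pi_j-a_j)\cos2\pi(v-ju).$$

By Hoeffding's inequality on a polynomially fine grid, we can fix the slopes so that $|W|\lesssim LM^{-1/2}$ and $|\nabla_zW|\lesssim Q^2LM^{-1/2}$. Hence $\|W\|_{C^\beta}\lesssim Q^{2\beta}LM^{-1/2}\to0$. With $\gamma=e^{-2\pi^2/L^2}$, set

$$p'=p\,\big[1+1_U\{\gamma W-h_0(x)-h_1(x)y\}\big].\tag{10}$$

Here $h_0,h_1$ are chosen so that $\int(p'-p)\,dy=\int y(p'-p)\,dy=0$. After cancelling $\psi(x)$, this is a smooth, uniformly invertible linear system. Repeated integration by parts in $y$ shows that $h_0,h_1$ and their derivatives are negligible. So $p'$ is close to $p$ and has the same design density and the same curve.

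For a Gaussian component, let $s$ be the standard deviation of $u$. Let $\lambda$ and $\tau$ be the slope and residual standard deviation in its regression of $v$ on $u$. Call the component *flat* if $\tau>L$, *long* if $\tau\le L<s$, and *short* otherwise. The next lemma shows that a sparse mixture can reproduce the faint texture $W$ only by also producing the pattern $P$.

**Lemma 2.** *Let $p_*$ be either $p1_U$ or $p1_Uw$, where $w(z)=\exp(-L^2|z-z_*|^2/2)$ and $z_*$ is a fixed interior point of $U$. Put $b=\int p_*$. Let $g\in\mathcal G$ have at most $Q^{3-\delta/3}$ non-flat components, and suppose $d^2\{g,p_*(1+\gamma W)\}\le Q^{-1+\delta/3}$. Let $g_{\rm long}$ be the sum of its long terms. Then, for each fixed integer $k\ge0$,*

$$\int g_{\rm long}\,F(u)\cos(2\pi kv)\,dz=b\,\langle PF\cos2\pi kv\rangle+o(b)\langle|F|\rangle ,$$

*uniformly in $g$ and in smooth, even, 1-periodic $F$.*

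*Proof.* Note that $b\gtrsim L^{-2}$. Write $d$ for the distance in the hypothesis and $\hat g(j,k)=\int g\,e^{2\pi i(kv-ju)}dz$. A component satisfies

$$|\hat\phi_\theta(j,k)|=\exp[-2\pi^2\{k^2\tau^2+s^2(k\lambda-j)^2\}].\tag{11}$$

Fix $k\ge1$. Let $T$ be a sum of the functions $e^{2\pi ik(v-ju)}$, $j\in I$, with coefficients of modulus one. Then $|T|\le M$ and $\int_U|T|^2\lesssim M$. By the Cauchy–Schwarz inequality,

$$\Big|\int\{g-p_*(1+\gamma W)\}T\Big|\lesssim Md^2+\sqrt M\,d\lesssim Q^{-\delta/3}.$$

Since $p_*$ is smooth, $\hat p_*$ is negligible at nonzero integer frequencies. Also $\sum_{j\in I}a_j\le M/Q$. Therefore

$$\sum_{j\in I}\big|\hat g(kj,k)-\tfrac12b\pi_j1_{k=1}\big|=o(b).\tag{12}$$

Flat components contribute negligibly to (12). By (11), a short one contributes $O(\min(M,1+1/s))$ per unit weight.

Group the short components according to $\bar s/2<s\le\bar s$, for dyadic multiples $\bar s\le2L$ of $1/M$, with all $s\le1/M$ in the lowest group. The Mahalanobis ellipses of radius $L$ in one group have total area $O(\bar sL^3Q^{-\delta/3})$. They carry all but a negligible part of the mass of the group. Since $p_*$ is bounded, that mass is $O(\bar sL^3Q^{-\delta/3}+Q^{-1+\delta/3})$. Multiplying by $1+1/\bar s$ and summing over the $O(L)$ groups gives $o(b)$. So (12) holds for $g_{\rm long}$.

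Fix $k_0$. For $j\in I$, let $g_j$ collect the long components with $|\lambda-j|<1/(2k_0)$. For $1\le k\le k_0$, (11) shows that $\hat g_j(kj,k)-\hat g_{\rm long}(kj,k)$ is negligible, as is $\sum_{j'\ne kj}|\hat g_j(j',k)|$. Integrate against $g_j$ the Fejér inequality

$$1+2\sum_{k=1}^{k_0}(-1)^k(1-k/k_0)\cos2\pi k(v-ju)\ge0 .$$

By (12), $\sum_{j\in I}\int g_j\ge(1-1/k_0)b-o(b)$. But $\int g=b+o(b)$, so the other long components have mass at most $b/k_0+o(b)$. Each of them satisfies $\sum_j|\hat\phi_\theta(j,k)|\le2$. Letting $k_0\to\infty$, we obtain

$$\int g_{\rm long}=b+o(b),\qquad\sum_{j\in\mathbb Z}\big|\hat g_{\rm long}(j,k)-\tfrac12b\pi_j1_{k=1}\big|=o(b)\quad(k\ge1).$$

Also $\sum_{j\ne0}|\hat g_{\rm long}(j,0)|$ is negligible. Expand $F$ in its Fourier series, whose coefficients are bounded by $\langle|F|\rangle$. The result follows because $\sum_j\pi_j\cos2\pi ju=r(u)+W(u,0)$ and $W\to0$ uniformly. $\square$

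**Theorem 3.** *Consider model (1) with fixed hyperparameters, and let $0<\beta<1/4$. There is a compactly supported density $p$ with $\sqrt p\in C^\beta(\mathbb R^2)$, design density $\psi$ and curve $f^0\equiv0$ that has the following property. For some $x_0\in[-1/2,1/2]$ and a deterministic sequence $n_k\to\infty$, almost surely $f^{n_k}(x_0)>1$ for all large $k$.*

*Proof.* Start from $p\in\mathcal P$ with design density $\psi$ and zero curve. Take $p'$ from (10), with $n=\lceil Q^{8-\delta/2}\rceil$, and let $b=\int_Up$. Define

$$F=\sqrt{1+r^2}-1,\qquad V=1-\frac1{P+F}=-2\sum_{k\ge1}\Big(\frac{-r}{2+F}\Big)^k\cos2\pi kv .$$

Then $-\sqrt2\le V\le2-\sqrt2$ and $|V|\lesssim r$. Since $V$ has mean zero in $v$, we have $\langle PV\rangle=\langle(P+F)V\rangle=\langle F\rangle$. Put

$$\Lambda=b\langle\Phi(P+F)\rangle=b\langle F+\log(1-V)\rangle=O(1/Q).$$

Let $\bar g$ equal $p'(P+F)$ on $U$ and $p'$ elsewhere. We show that all near-minimizers are close to $\bar g$ by matching upper and lower bounds on $D$.

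*Step 1: upper bound.* By Poisson summation, up to a negligible error,

$$1+\gamma\cos2\pi t=\sum_{l\in\mathbb Z}L^{-2}\{1+\cos(2\pi l/L^2)\}\,\mathrm N(t;l/L^2,L^{-2}).$$

Let $\tilde F(u)$ be the analogous Riemann sum for $F$, with spacing $1/(QL^2)$ and standard deviation $1/(QL)$. The function $F$ is $O(Q)$-Lipschitz and has variation $O(1)$ per period. So $\|\tilde F-F\|_\infty=o(1)$ and $\langle|\tilde F-F|\rangle=o(1/Q)$. Define

$$g^\circ=p1_{-U}+p1_U\Big[\sum_j\pi_j\{1+\gamma\cos2\pi(v-ju)\}+\tilde F(u)\Big].$$

Replace $p1_{\pm U}$ by the mixtures of Lemma A.2, insert the Gaussian sums, and drop the factors centered on lines farther than one from $S$. Products of Gaussians are Gaussian. We obtain an approximation to $g^\circ$ as required in (3), with $O(n^\epsilon L^2Q^{3-\delta})$ components, bounded means and widths $\gtrsim1/(Q^2L)$. For small $\epsilon$, its total cost is $O(n^\epsilon L^4Q^{7-\delta})=o(n/Q)$.

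On $U$, up to a negligible error,

$$g^\circ/p'=1+\frac{\gamma r\cos2\pi v+\tilde F}{1+\gamma W}.$$

Averaging over the period cells, whose diameter tends to zero, gives $\int p'\Phi(g^\circ/p')=\Lambda+o(1/Q)$. So $E^*\le B=Cn/Q$, and every near-minimizer $g$ satisfies

$$D(g)\le\Lambda+o(1/Q).\tag{13}$$

*Step 2: applying Lemma 2.* A non-flat component has width at most $L/Q^2$. By (4), there are $O(L^2Q^{3-\delta/2})$ of them.

Call a component *upper* if its mean has $y>0$, and *lower* otherwise. A lower component gives $U$ at most one ninth of the mass it gives to $\{0<y<9\}$. The symmetric statement holds for upper components and $-U$. By (4), $g$ has mass $O(1/Q)$ outside $U\cup(-U)$. So its upper part is within $O(1/Q)$ of $g1_U$ in $L^1$, and Lemma 2 applies to that part with $p_*=p1_U$.

Apply the lemma to each term of the series for $V$. The $k$th term is at most $2^{1-k}r$ in absolute value, so the tail is controlled by the case $k=0$. Flat components integrate $V$ to a negligible amount. Hence the upper components that are not short integrate $V$, over the plane, to $b\langle F\rangle+o(1/Q)$.

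*Step 3: lower bound.* Put $q=g+\omega$, $R_1=\int p'\Phi(q/\bar g)$ and $R_2=1-\int_{U\cup(-U)}g$. Both $R_1$ and $R_2$ are nonnegative. Directly from the definitions,

$$D(g)\ge\int p'\log\frac{p'}q=\int_Up'\log(1-V)+R_1+R_2+\int_UgV+O(\omega).\tag{14}$$

The first term on the right is $b\langle\log(1-V)\rangle+o(1/Q)$.

The mass of $g$ outside $U\cup(-U)$ is at most $R_2$. The upper mass on $-U$ and the lower mass on $U$ together are at most $R_2/9$. By Step 2, the components that are not short contribute to $\int_UgV$ at least

$$b\langle F\rangle-(2-\sqrt2+\sqrt2/9)R_2-o(1/Q)\ge b\langle F\rangle-0.8R_2-o(1/Q).$$

The short components have negligible mass outside the union $\mathcal A$ of their Mahalanobis ellipses of radius $L$. Each ellipse has $u$-range and $v$-sections of length at most $2L^2$. The integral of $r$ over it is therefore $O(L^4/Q^4)$, and $\int_{\mathcal A}|V|=o(1/Q)$.

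Where $V<0$ we have $|V|/(1-V)<0.6$. Since $3t/4\le\Phi(t)+2$, it follows that on this part of $U$

$$q|V|=p'\,\frac q{\bar g}\,\frac{|V|}{1-V}\le0.8\,p'\Phi(q/\bar g)+C|V| .$$

So the short components contribute at least $-0.8R_1-o(1/Q)$ to $\int_UgV$. Now (14) gives

$$D(g)\ge\Lambda+0.2(R_1+R_2)-o(1/Q).$$

Comparing with (13), we conclude that $R_1+R_2=o(1/Q)$.

*Step 4: the curve.* Since $\Phi(t)\ge(\sqrt t-1)^2$, we get $d^2(g,\bar g)=o(1/Q)$. Given an interval in $[-1/2,1/2]$, let $X$ be the part of it where $r(Qx)\ge0.9$. Then $|X|\asymp1/Q$, and the Cauchy–Schwarz inequality gives $\int_X\int|g-\bar g|=o(|X|)$.

By Proposition 1, with probability tending to one, $g^n$ satisfies the same bound and has mass $o(1/Q)$ outside $S$. By Lemma A.3(b),

$$\int_X\int(1+|y|)\,|g^n-\bar g|\,dy\,dx=o(|X|).$$

Under $\bar g(x,\cdot)$, the mass and first moment of the upper part are those of $p(x,\cdot)$ multiplied by $1+F+o(1)$. The lower part is unchanged. Since $p$ has conditional mean zero and $|y|\ge9$ on its support, the conditional mean of $\bar g$ on $X$ is at least $9F/(2+F)-o(1)>1.3$.

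By Fubini's theorem, some interior point $x$ of the interval has $\Pr\{f^n(x)>1\}=1-o(1)$. This probability is lower semicontinuous in $x$, because $f^n$ is continuous. So it is close to one throughout a closed subinterval. Carry out the construction of Section 5.1 from $p_0$ with these nested intervals, and let $x_0$ be a common point. $\square$

**5.4. Random hyperparameters.** RDG give $\alpha$ and $\kappa$ gamma priors, $\theta_0$ a normal prior and the scale matrix a Wishart prior. Narrow components then become cheap, and Proposition 1 no longer applies. Lemma 2, however, uses only the number of components.

**Theorem 4.** *Consider model (1) with these independent hyperpriors, and let $0<\beta<1/4$. There is a compactly supported density $p$ with $\sqrt p\in C^\beta(\mathbb R^2)$, positive on the interior of $U$, such that almost surely*

$$\limsup_n g^n(z)\ge\tfrac54\,p(z)$$

*for all $z$ in a random dense $G_\delta$ subset of $U$.*

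*Proof.* Take $p'$ from (10), now with $n=\lceil Q^{4-\delta/2}\rceil$, and put $B=n/Q$. The mixture built in Step 1 above has $D=O(1/Q)$ and $o(B/L)$ components, all wider than $1/n$.

With prior probability at least $n^{-C}$ we have $\alpha\in[1,2]$, $|\theta_0|\le1$, and $\kappa$ and the eigenvalues of $\Psi$ in $[n^{-2},2n^{-2}]$. The density of $H_0$ near these components is then at least $n^{-C}$. So (6) holds for this mixture with prior probability $e^{-o(B)}$. By (2) and Chebyshev's inequality, the marginal likelihood ratio against $p'$ is at least $e^{-CB}$ with probability tending to one.

Let $K=\lceil BL^3\rceil$. The prior probability that the weights after the first $K$ sum to more than $n^{-2}$ is at most

$$\Pr(\alpha>BL)+\Pr\{\mathrm{Gamma}(K,1)\le2BL^2\}\le e^{-cBL}.$$

So the posterior probability of this event tends to zero.

To construct tests, add $\mathrm N(0,n^{-4}I)$ noise to each observation and merge all points outside $S$ into one. The smoothed components have width at least $n^{-2}$. Those with $|\mu|$ or $\|\Sigma\|$ above a large power of $n$ give $S$ mass below $n^{-2}$. So the transformed laws of the remaining $g_G$ have Hellinger entropy $O(KL)$ at radius $C/n$.

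We use the following fact (Ghosal et al., 2000, Theorem 7.1). If a model is covered by $e^{n\varepsilon^2}$ Hellinger balls of radius $\varepsilon$, with $n\varepsilon^2\ge1$, then the truth can be tested against its members farther than $C\varepsilon$ with both errors at most $e^{-n\varepsilon^2}$. Take $n\varepsilon^2=KL^2$, which is much larger than $B$. With the bound on the marginal likelihood, the posterior concentrates on those $G$ whose transformed law is within squared distance $O(L^5/Q)$ of that of $p'$.

For such $G$, smooth the first $K$ terms by the same noise and multiply them by $w$. The result satisfies Lemma 2 with $p_*=p1_Uw$. Let $T=r(u)(1+\cos2\pi v)$, which is nonnegative. Since $wT$ is $O(Q^2)$-Lipschitz, the smoothing changes its integral by $O(Q^2/n^2)$. Hence

$$\int g_G\,wT\ge b\langle r+r^2/2\rangle-o(b/Q)=\{\tfrac43-o(1)\}\frac bQ,\qquad\int p'wT=\{1+o(1)\}\frac bQ .$$

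The first bound passes to $g^n$ with probability tending to one. Outside any fixed neighborhood of $z_*$, the function $w$ is negligible. So $g^n>\frac54p'$ somewhere in that neighborhood.

At stage $k$ of Section 5.1, apply this to each point of a finite $1/k$-net in the interior of $U$. The sets $O_k=\{z\in U:g^{n_k}(z)>\frac54p_k(z)\}$ are open in $U$, since $g^n$ is lower semicontinuous. Almost surely they are $2/k$-dense for all large $k$. By Baire's theorem, $\bigcap_m\bigcup_{k\ge m}O_k$ is a dense $G_\delta$ set, and the result follows because $p_k\to p$ uniformly. $\square$

## 6. DISCUSSION

For the bivariate conjugate mixture with fixed hyperparameters and a compactly supported truth, we have shown that the Hölder threshold for pointwise consistency of the joint and conditional density estimates is exactly one. Above it, the pointwise conclusions sought by RDG hold in a stronger, locally uniform form. Below it, the posterior can create large features that the true density does not have. The failures we construct occur along subsequences of sample sizes and at exceptional points.

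Several questions remain open. We do not settle the case $\beta=1$. For the regression curve alone, our results place the threshold in $[1/4,1]$ without identifying it. With hyperpriors we prove only the negative result for the joint density. We do not treat higher dimensions, where the planar argument behind Theorem 1 does not apply.

## APPENDIX A. AUXILIARY RESULTS

The first two lemmas adapt devices of Ghosal and van der Vaart (2001) and Kruijer et al. (2010).

**Lemma A.1.** *Let $1/n\le h\le1$. Consider a mixture of total weight at most two over a compact set of components of width at least $h$. Up to a negligible error on $S$, it equals a mixture of $O(L^4/h^2)$ components from that set with the same total weight.*

*Proof.* Each component is entire, with $|\phi_\theta(z+i\eta)|\le h^{-2}e^{|\eta|^2/(2h^2)}$. Truncating its Chebyshev expansion on $S$ at degree $\lceil L^2/h\rceil$ in each variable therefore leaves an error $O(h^{-4}e^{-cL^2})$. By Carathéodory's theorem, the $O(L^4/h^2)$ retained coefficients and the total weight can be matched with $O(L^4/h^2)$ components. $\square$

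**Lemma A.2.** *Let $p\in\mathcal P$ and $0<\epsilon<1$. For large $n$, each of $p1_U$ and $p1_{-U}$ is within $O(n^{-7})$, uniformly on $S$ and in $L^1$, of a positive combination of at most $n^\epsilon$ Gaussians. These have means in $S$ and covariance $h^2I$, where $h=n^{-\epsilon/3}$.*

*Proof.* Let $q$ be either function, and put $\tilde q=\sum_{k<m}(-h^2\nabla^2/2)^kq/k!$. Taylor expansion gives $\tilde q*\mathrm N(0,h^2I)=q+O(h^{2m})$, and $\int\tilde q=\int q$.

By the form of $\psi$, every derivative of $q$ is $O(q^{1-\eta})$ for every $\eta\in(0,1)$. Hence $|\tilde q-q|\lesssim h^2q^{1-\eta}$, and the negative part of $\tilde q$ is $O(h^{2/\eta})$. Take $m$ large and $\eta$ small, and apply Lemma A.1 to $\tilde q_+*\mathrm N(0,h^2I)$. The $L^1$ bound follows from the bound on $S$ and the agreement of the total masses up to $O(n^{-7})$. $\square$

**Lemma A.3.** *With fixed hyperparameters and data in $S$, we have $g^n\lesssim n$, and*

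(a) *$g^n(x,y)\lesssim|y|^{-\nu-1}$ for $|y|\ge L$;*

(b) *$\int_{|x|\le1,\,|y|>10}|y|\,g^n\lesssim\int_{|y|>10}g^n+1/n$.*

*Proof.* By conjugacy, $g^n$ is a mixture of the Student predictive densities of clusters of sizes $0\le m\le n$. The empty cluster has weight $\alpha/(\alpha+n)$. Such a density has $\nu+m-1$ degrees of freedom, bounded location, and scale matrix between $cI/(m+1)$ and $CI$. It is therefore at most

$$C(m+1)\{1+cy^2/(m+1)\}^{-(\nu+m+1)/2}.$$

This gives $g^n\lesssim n$, and (a) for bounded $m$. For the other $m$, split the exponent in half and recall that $(1+a/m)^m$ increases with $m$. When $|y|\ge L$, one half absorbs the factor $m+1$ and the other is $O(|y|^{-\nu-1})$.

For (b), the empty cluster contributes $O(1/n)$. The other $y$-marginals are Student with at least $\nu>1$ degrees of freedom. A standard Student variable $T$ of this kind satisfies $\mathbb E(T\mid T>a)\lesssim1+a$ for $a\ge0$. Since locations and scales are bounded, the conditional mean of $|y|$ given $|y|>10$ is bounded. $\square$
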